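\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A quadratic bound for the diameter of\\ totally unimodular polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dyer and Frieze proved in 1994 that the polyhedron $\{x\in\bbR^d \,|\, Ax\le b\}$ has polynomial diameter when $A$ is totally unimodular. The best bound independent of $b$ has been $O(d^3\log d)$. We prove that the diameter is at most $8d^2$. Unbounded dual transportation polyhedra show that this is optimal up to the constant factor. For a totally unimodular program having an optimal solution, we also prove that from every feasible basis there exists a sequence of $O(d^2(1+\log(\gamma/\delta)))$ simplex pivots reaching an optimal basis. Here $\gamma/\delta$ is the ratio of the largest to the smallest absolute value of a negative reduced cost. Degenerate pivots are counted, and $b$ is arbitrary. For integer matrices whose subdeterminants are at most $\Delta$ in absolute value, the diameter is $O(\Delta d^2\sqrt{\log(\Delta d)})$.
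\end{abstract}

\noindent
{\bf Keywords}: diameter of polyhedra, simplex method, total unimodularity, normal fan

\section{Introduction}

Tardos~\cite{Ta86} showed in 1986 that a linear program can be solved with a number of arithmetic operations polynomial in the size of its coefficient matrix alone. Totally unimodular programs are the basic example, and it is natural to ask how well the simplex method can do on them. Mizuno, Sukegawa, and Deza~\cite{MSD15} joined Orlin's variant~\cite{Or86} of Tardos' algorithm to a bound of Kitahara and Mizuno~\cite{KM13} for Dantzig's rule. Their algorithm solves a totally unimodular program with $m$ equations and $n$ variables in $O(m^4n^4\log n)$ pivots, provided its auxiliary problems are non-degenerate. For later work on degenerate pivots, see~\cite{BKS26,KS23}. Behind such bounds lies the question of how many pivots total unimodularity really requires when the right-hand side is arbitrary.

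The geometric form of this question asks for the diameter of a polyhedron given by $n$ totally unimodular inequalities in $\bbR^d$. Dyer and Frieze~\cite{DF94} obtained the bound $O(n^{16}d^3\log^3(nd))$. For integer matrices with subdeterminants at most $\Delta$ in absolute value, Bonifas, Di Summa, Eisenbrand, H\"ahnle, and Niemeier~\cite{BDEHN14} proved $O(\Delta^2d^4\log(\Delta d))$, with $d^{3.5}$ in place of $d^4$ for polytopes. Dadush and H\"ahnle~\cite{DH16} improved this to $O(\Delta^2d^3\log(\Delta d))$. Randomized pivoting algorithms for these programs are given in~\cite{BGR15,DH16,DF94,EV17}. Narayanan, Shah, and Srivastava~\cite{NSS22} obtained a bound for polytopes which is quadratic in $d$ up to logarithmic factors, but which depends on the size of an integer right-hand side. In the other direction, Balinski~\cite{Ba84} showed that dual transportation polyhedra can have diameter about $d^2/4$.

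We prove the upper bound $8d^2$, so the largest diameter of a totally unimodular polyhedron in $\bbR^d$ is $\Theta(d^2)$. For comparison, a totally unimodular matrix with $d$ columns has at most $d^2+d$ distinct nonzero rows~\cite{He57}, so the Hirsch bound $n-d$ would give $d^2$. We also bound the length of a shortest sequence of simplex pivots. This bound is quadratic in $d$ and logarithmic in the spread of the reduced costs. Both results extend to general matrices, and for bounded subdeterminants the diameter bound of~\cite{DH16} is improved by a factor of at least $\Delta d$. These are existence results. A randomized algorithm, which is not monotone in its first phase, attains them up to a logarithmic factor in the totally unimodular case.

As in~\cite{BDEHN14,DF94}, we compare the facets of a normal cone with its volume. As in~\cite{DH16}, we count the cones crossed by a segment shifted by an exponentially distributed vector. We replace the Euclidean norm by the gauge of the convex hull of the rows and the origin; densities of this form appear in the work of Hardt and Talwar~\cite{HT10} on differential privacy. The main new step is to weight each cone exponentially by the pivot distance that we want to bound. Seymour's decomposition theorem~\cite{Se80} is used once, for a volume estimate.

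\section{Quadratic bounds on the number of pivots}

\subsection{Formulation and main results}

We study the problem
\begin{equation}\label{P}
\begin{array}{ll}
\text{maximize} & c^\top x\\
\text{subject to} & Ax\le b,
\end{array}
\end{equation}
where $A\in\bbR^{n\times d}$ has rank $d$ and rows $a_1,\dots,a_n$, and the feasible region $P$ is nonempty. The \emph{diameter} of $P$ is that of the graph formed by its vertices and bounded edges.

A \emph{basis} is a set $N$ of $d$ indices of linearly independent rows. It is \emph{feasible} if $A_N^{-1}b_N\in P$. For $i\in N$, let $g_{N,i}$ be the column of $A_N^{-1}$ with $a_i^\top g_{N,i}=1$. Every $y\in\bbR^d$ then equals $\sum_{i\in N}(g_{N,i}^\top y)\,a_i$. The numbers $\lambda_{N,i}=g_{N,i}^\top c$ are the \emph{reduced costs}, and a feasible basis is \emph{optimal} if they are all nonnegative.

A \emph{pivot} replaces a feasible basis $N$ by a feasible basis $(N\setminus\{i\})\cup\{j\}$. It is a \emph{simplex pivot} if $\lambda_{N,i}<0$ and $g_{N,i}^\top a_j<0$; that is, if it is a step of the primal simplex method, possibly a degenerate one.

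We use three parameters. The first is the largest absolute value of an entry of a feasible tableau,
\[
\kappa=\max\{\,|g_{N,i}^\top a_j| \;:\; N \text{ feasible},\ i\in N,\ 1\le j\le n\,\}\ \ge 1 .
\]
By Cramer's rule, $\kappa\le\Delta$ if $A$ is an integer matrix whose $d\times d$ subdeterminants are at most $\Delta$ in absolute value. In particular, $\kappa=1$ if $A$ is totally unimodular. The other two, $\gamma$ and $\delta$, are the largest and the smallest absolute value of a negative reduced cost at a feasible basis. We set $\gamma=\delta=1$ if there is no such reduced cost.

\begin{thm}\label{thm:diam}
If $A$ is totally unimodular, the diameter of $P$ is at most $8d^2$. For every $d$, some unbounded polyhedron of this kind has diameter at least $\lfloor (d-1)^2/4\rfloor$. For an arbitrary matrix $A$, the diameter of $P$ is at most $4\kappa d^2\sqrt{\ln(3\kappa d)}$.
\end{thm}
\begin{proof}
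See Section~\ref{sec:diam}. The lower bound is Balinski's~\cite{Ba84}.
\end{proof}

\begin{thm}\label{thm:mono}
Assume that $(\ref{P})$ has an optimal solution. If $A$ is totally unimodular, then from every feasible basis there is a sequence of at most
\[
132\,d^2\,\bigl(1+\ln(\gamma/\delta)\bigr)
\]
simplex pivots that ends at an optimal basis. For an arbitrary matrix $A$, the same holds with $132$ replaced by $22\kappa\ln(3\kappa d)$.
\end{thm}
\begin{proof}
See Section~\ref{sec:mono}.
\end{proof}

\begin{thm}\label{thm:alg}
Assume that $(\ref{P})$ has an optimal solution and that $A$ is totally unimodular. From every feasible basis, the algorithm of Section~\ref{sec:alg} reaches an optimal basis after at most $d(d+1)(6+\ln(d\gamma/\delta))$ pivots in expectation.
\end{thm}
\begin{proof}
See Section~\ref{sec:rest}.
\end{proof}

For programs in standard form, these results give bounds that do not depend on the number of variables.

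\begin{cor}\label{cor:std}
Consider $\min\{\bar c^\top x\,|\,\bar Ax=\bar b,\ x\ge0\}$, where $\bar A\in\bbR^{m\times n}$ is totally unimodular of rank $m$. Its feasible region, if nonempty, has diameter at most $8\min\{m,n-m\}^2$. If there is an optimal solution, the following hold for $U\ge2$.
\begin{itemize}
\item[(i)] If $\bar c$ is integer and $\|\bar c\|_\infty\le U$, then from every feasible basis some sequence of $O(m^2\log(mU))$ primal simplex pivots reaches an optimal solution.
\item[(ii)] If $\bar b$ is integer and $\|\bar b\|_\infty\le U$, then from every dual feasible basis some sequence of $O(m^2\log(mU))$ dual simplex pivots reaches an optimal basis. The algorithm of Section~\ref{sec:alg}, applied to the dual problem, takes $O(m^2\log(mU))$ pivots in expectation.
\end{itemize}
\end{cor}
\begin{proof}
See Section~\ref{sec:rest}.
\end{proof}

\subsection{A shadow-simplex based algorithm}\label{sec:alg}

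Let $K$ be the convex hull of $0,a_1,\dots,a_n$. The input is a feasible basis $N_0$.

\begin{description}
\item[Step 0 (initialization):] $\:$\\
Number the rows so that those in $N_0$ come last, and add $\epsilon^j$ to $b_j$ for a symbolic, sufficiently small $\epsilon>0$. Set $c_0:=\sum_{i\in N_0}a_i$.
\item[Step 1 (sampling):] $\:$\\
Draw a point $y$ uniformly from $K$.
\item[Step 2 (moving to a random vertex):] $\:$\\
Starting from $N_0$, follow the optimal basis for the objective $y+tc_0$ as $t$ decreases from $+\infty$ to $0$.
\item[Step 3 (moving to an optimal vertex):] $\:$\\
Follow the optimal basis for the objective $y+tc$ as $t$ increases from $0$ to $+\infty$, and return the last basis.
\end{description}

\subsection{Annotations of the results and the algorithm}

Steps 2 and 3 are ordinary runs of the shadow simplex method with the lexicographic ratio test. The scheme is close to that of~\cite{DH16}, and the gain comes from the distribution in Step 1. Theorem~\ref{thm:alg} counts pivots only, not the work needed to draw $y$. The pivots of Step 2 may decrease $c^\top x$. Those of Theorem~\ref{thm:mono} never do, but its proof does not give a rule for finding them.

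The rounded problems of~\cite{MSD15} have integer right-hand sides bounded by $mn(m+n^2)+1$. By Corollary~\ref{cor:std}(ii), such a problem, if it has an optimal solution, is solved from any dual feasible basis in $O(m^2\log n)$ expected pivots, whether or not it is degenerate. The bound used in~\cite{MSD15} for one non-degenerate rounded problem is $O(m^3n^4\log n)$.

The example for the lower bound in Theorem~\ref{thm:diam} has an objective with $\gamma=\delta=1$ for which every pivot rule needs $\lfloor(d-1)^2/4\rfloor$ pivots. Thus the factor $d^2$ in Theorem~\ref{thm:mono} cannot be improved. We do not determine whether its logarithmic factor is needed, nor whether the quadratic diameter is attained by bounded polyhedra.

\section{Proof of Theorem~\ref{thm:diam}}\label{sec:diam}

All our statements are immediate for $d=1$, so let $d\ge2$. Perturb $b$ as in Step 0, starting from any feasible basis $N_0$. The perturbed problem is non-degenerate. Its set $\cB$ of feasible bases contains $N_0$, is connected under pivots, and consists of feasible bases of $P$. The cones
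\[
C_N=\operatorname{cone}\{a_i : i\in N\},\qquad N\in\cB,
\]
are the maximal cones of its normal fan. They cover $C=\operatorname{cone}\{a_1,\dots,a_n\}$, any two meet in a common face, and two of them share a facet exactly when their bases differ by a pivot.

Every vertex of $P$ is the basic solution of some $N\in\cB$: take an objective maximized only at that vertex, and a cone $C_N$ containing it. A pivot either keeps the vertex or moves along an edge of $P$. It therefore suffices to bound pivot distances in $\cB$. We regard a function on $\cB$ also as a function defined almost everywhere on $C$ and constant on the interior of each $C_N$.

For $y\in C$, let
\[
\|y\|=\min\Bigl\{\sum_j s_j \;:\; \sum_j s_ja_j=y,\ s\ge0\Bigr\}.
\]
This is the gauge of $K$, which need not be symmetric. On $C$ it is continuous, piecewise linear, and subadditive, and $\|a_j\|\le1$. By the definition of $\kappa$,
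\begin{equation}\label{eq:speed}
|g_{N,i}^\top y|\le\kappa\|y\|\qquad (y\in C,\ N\in\cB,\ i\in N).
\end{equation}
Let $Y$ be a random vector with density
\[
f(y)=\frac{e^{-\|y\|}}{d!\,\vol K}\quad\text{on } C,\qquad f(y)=0\quad\text{outside } C .
\]
The volume of $\{y\in C_N:\|y\|\le r\}$ is proportional to $r^d$. Hence, conditionally on $Y\in C_N$, the variable $\|Y\|$ has density $r^{d-1}e^{-r}/(d-1)!$, for every $N\in\cB$. In particular,
\begin{equation}\label{eq:moments}
\bbE\|Y\|=d,\qquad \bbE\|Y\|^2=d(d+1),\qquad \bbE\, e^{\|Y\|/2}=2^d .
\end{equation}

Let $F_{N,i}$ be the facet of $C_N$ in the hyperplane $g_{N,i}^\top y=0$. We call these hyperplanes the \emph{facet hyperplanes}. In an integral over $F_{N,i}$, the symbol $d\sigma$ denotes $(d-1)$-dimensional volume divided by the Euclidean length of $g_{N,i}$. With this normalization, the map $(z,t)\mapsto z+tw$ on $F_{N,i}\times\bbR$ has Jacobian $|g_{N,i}^\top w|$. Consequently, if a random vector $X\in C$ has density $\rho$ and $w\in C$ is fixed, then
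\begin{equation}\label{eq:cross}
\Pr\bigl[X+tw\in F_{N,i}\text{ for some }t\in(t_1,t_2)\bigr]
=|g_{N,i}^\top w|\int_{t_1}^{t_2}\!\!\int_{F_{N,i}}\!\rho(z-tw)\,d\sigma\,dt .
\end{equation}
Almost surely the ray $X+tw$, $t\ge0$, stays in the interior of $C$ and avoids all faces of dimension at most $d-2$. The cones that it visits then form a sequence of pivots.

Lemma~\ref{lem:facet} bounds the mass of a facet by the mass of its cone. Its hypothesis is invariant under translations of $h$.

\begin{lem}\label{lem:facet}
Let $h\ge0$ be a Borel function on $\bbR^d$ with $h(y+sa_j)\ge e^{-s}h(y)$ for all $y$, $j$, and $s\ge0$. Then $\int_{F_{N,i}}h\,d\sigma\le\int_{C_N}h$. The hypothesis holds for $h(y)=p(\|y\|)f(y)$, extended by zero outside $C$, when $p(r)$ is $1$, $1+r$, or $2+2r+r^2$.
\end{lem}
\begin{proof}
Since $g_{N,i}^\top a_i=1$,
\[
\int_{C_N}h=\int_{F_{N,i}}\int_0^\infty h(z+sa_i)\,ds\,d\sigma\ \ge\int_{F_{N,i}}h\,d\sigma .
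\]
For each of the three polynomials, $p(r)$ is nondecreasing and $p(r)e^{-r}$ is nonincreasing on $r\ge0$. If $y\in C$, then $y+sa_j\in C$ and $\|y+sa_j\|\le\|y\|+s$, which gives the hypothesis. If $y\notin C$, then $h(y)=0$.
\end{proof}

Next we need a lower bound on the mass of a cone. In the totally unimodular case it rests on the following form of Seymour's theorem; see also Chapter 13 of Oxley~\cite{Ox11}.

\begin{thm}[Seymour~\cite{Se80}]\label{thm:Se}
Let a regular matroid of rank $r$ be neither graphic, nor cographic, nor isomorphic to $R_{10}$, which has ten elements and rank five. Then, for some $k\in\{1,2,3\}$, its ground set can be split into two parts whose ranks sum to at most $r+k-1$. Each part has at least $1$, $2$, or $4$ elements for $k=1$, $2$, or $3$, respectively.
\end{thm}

\begin{lem}\label{lem:gen}
If $A$ is totally unimodular, there is a set $S$ of at most $6d$ vectors such that every nonzero row of $A$ has the form $\pm u$ or $\pm u\pm u'$ with $u,u'\in S$.
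\end{lem}
\begin{proof}
Let $q(1)=1$, $q(2)=3$, and $q(r)=6(r-2)$ for $r\ge3$. Parallel nonzero rows are equal up to sign. So it suffices to show that $q(r)$ vectors are enough for any set $V$ of nonzero, pairwise non-parallel rows of rank $r$. The matroid of $V$ is simple and regular. We use induction on $|V|$. The case $r=1$ is trivial, so let $r\ge2$.

Suppose the matroid is graphic. It is then also represented by the arc vectors $e_v-e_{v'}$ of a connected graph on the nodes $0,\dots,r$, where $e_0=0$ and $e_1,\dots,e_r$ are the unit vectors of $\bbR^r$. Write both representations in coordinates relative to the same basis of the matroid. The two coordinate matrices are totally unimodular and have the same zero pattern. By Camion's theorem, see Chapter 10 of~\cite{Ox11}, two such matrices differ only in the signs of rows and columns. Hence, for some linear map $T$, each member of $V$ has the form $\pm(Te_v-Te_{v'})$. The $r\le q(r)$ vectors $Te_1,\dots,Te_r$ are enough.

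Suppose the matroid is cographic. Since it is simple, a connected graph representing it has minimum degree at least $3$, and thus at most $2|V|/3$ nodes. This gives $r\ge|V|/3+1$; that is, $|V|\le3r-3\le q(r)$. So $V$ itself is enough. The same is true for $R_{10}$.

Otherwise, Theorem~\ref{thm:Se} splits $V$ into parts of ranks $r_1\le r_2$. A simple regular matroid of rank at most two has at most three elements, so $r_1\ge k$ in all three cases. By induction, $q(r_1)+q(r_2)$ vectors are enough. If $r_1\ge3$, this number is $6(r_1+r_2-4)\le q(r)$. If $r_1\le2$, then $q(r_1)+q(r_2)\le q(r_2+1)\le q(r)$, because $r_2\le r+k-1-r_1\le r-1$.
\end{proof}

From now on, let $\ell=6d$ when proving the bounds for totally unimodular matrices, and let $\ell=d\ln(3\kappa d)$ when proving those for arbitrary matrices. In both cases $\ell\ge d$.

\begin{lem}\label{lem:mass}
For every $N\in\cB$, we have $\Pr[Y\in C_N]\ge e^{-\ell}$.
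\end{lem}
\begin{proof}
Since $\|\sum_{i\in N}s_ia_i\|\le\sum_i s_i$ for $s\ge0$, we have
\[
\Pr[Y\in C_N]\ge\frac{|\det A_N|}{d!\,\vol K}.
\]
By (\ref{eq:speed}), $K$ lies in a parallelepiped of volume $(2\kappa)^d|\det A_N|$. The probability is therefore at least $(2\kappa d)^{-d}$, which settles the general case.

Let $A$ be totally unimodular, so that $|\det A_N|=1$. Triangulate the facets of $K$ that do not contain $0$, using only their vertices, and join the pieces to $0$. This dissects $K$ into simplices spanned by $0$ and $d$ rows of $A$. Each has volume $1/d!$, so there are $d!\vol K$ of them. Distinct simplices have distinct barycenters. Hence $d!\vol K$ is at most the number of distinct sums of $d$ rows. By Lemma~\ref{lem:gen}, each such sum is a sum of $2d$ members of $S\cup(-S)\cup\{0\}$, a set of at most $12d+1$ vectors. Thus
\[
d!\,\vol K\le\binom{14d}{2d}\le(7e)^{2d}<e^{6d}. \qedhere
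\]
\end{proof}

We now concentrate the distribution near a given basis $B\in\cB$. Let $\varphi_B(N)$ be the pivot distance from $B$ to $N$ in $\cB$. For a parameter $\beta>0$, define the density
\[
\rho_B(y)=\frac{f(y)\,e^{-\beta\varphi_B(y)}}{Z_B},\qquad Z_B=\bbE\, e^{-\beta\varphi_B(Y)},
\]
with $\rho_B=0$ outside $C$, and let $X_B$ have this density. Lemma~\ref{lem:mass} gives $Z_B\ge e^{-\ell}$. Also $\bbE\, e^{\beta\varphi_B(X_B)}=1/Z_B$. By Jensen's inequality, and because the weight is constant on each cone,
\begin{equation}\label{eq:near}
\bbE\,\varphi_B(X_B)\le\ell/\beta,\qquad \bbE\|X_B\|=d .
\end{equation}
The density $\rho_B$ is discontinuous, but its jumps are small. Lemma~\ref{lem:shift} shows that its translates still put little mass on the facets.

\begin{lem}\label{lem:shift}
If $w$ lies on no facet hyperplane, then
\[
\sum_{N\in\cB}\sum_{i\in N}\int_{F_{N,i}}\rho_B(z-w)\,d\sigma\ \le\ d\,(1+\beta\kappa d).
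\]
\end{lem}
\begin{proof}
For $M\in\cB$, let $\rho^M=f\,e^{-\beta\varphi_B(M)}/Z_B$. This function agrees with $\rho_B$ on the interior of $C_M$. By Lemma~\ref{lem:facet},
\begin{equation}\label{eq:own}
\sum_{M\in\cB}\sum_{k\in M}\int_{F_{M,k}}\rho^M\,d\sigma\le d\sum_{M\in\cB}\int_{C_M}\rho^M=d .
\end{equation}
A facet hyperplane translated by $-w$ does not contain $0$. It therefore meets each facet hyperplane in dimension at most $d-2$.

Fix $N$ and $i\in N$. For $z\in F_{N,i}$ with $z-w\in C$, consider the ray $z-w+sa_i$, $s\ge0$. For almost every such $z$, it starts on no facet hyperplane, stays in the interior of $C$, and avoids the faces of dimension at most $d-2$. The function $r(s)=\rho_B(z-w+sa_i)$ is piecewise smooth and tends to $0$. Between its jumps it satisfies $-r'\le r$. When the ray leaves a cone $C_M$ at a point $v$, the distance $\varphi_B$ grows by at most one, so $r$ drops by at most $(1-e^{-\beta})\rho^M(v)\le\beta\rho^M(v)$. Therefore
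\[
\rho_B(z-w)\le\int_0^\infty r(s)\,ds+\beta\sum_{(M,v)}\rho^M(v),
\]
where the sum is over the exits of the ray from cones. If $z-w\notin C$, the left-hand side is zero.

Integrate over $z\in F_{N,i}$. All the rays lie in $C_N-w$. With respect to the measures $\sigma$, the projection along $a_i$ from $F_{M,k}$ to the hyperplane of $F_{N,i}-w$ has Jacobian $|g_{M,k}^\top a_i|/|g_{N,i}^\top a_i|\le\kappa$. We obtain
\[
\int_{F_{N,i}}\rho_B(z-w)\,d\sigma\le\int_{C_N-w}\rho_B
+\beta\kappa\sum_{M\in\cB}\sum_{k\in M}\int_{F_{M,k}\cap(C_N-w)}\rho^M\,d\sigma .
\]
Now sum over the $d$ indices $i\in N$ and over $N\in\cB$. The sets $C_N-w$ overlap only in translated facet hyperplanes. These are null sets both in $\bbR^d$ and in each $F_{M,k}$. So the first terms sum to at most $d$, and by (\ref{eq:own}) the second terms sum to at most $\beta\kappa d^2$.
\end{proof}

We can now prove the upper bounds. Given $B,B'\in\cB$, draw $X_B$ and $X_{B'}$ independently. Pivot from $B$ to the cone containing $X_B$, follow the segments
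\[
[X_B,\ X_B+X_{B'}]\quad\text{and}\quad[X_B+X_{B'},\ X_{B'}],
\]
and pivot from the cone containing $X_{B'}$ to $B'$. By (\ref{eq:near}), the first and the last part together take at most $2\ell/\beta$ pivots in expectation.

Condition on $X_{B'}=w$, which almost surely lies on no facet hyperplane. Each facet crossed by the first segment belongs to two cones. By (\ref{eq:speed}), (\ref{eq:cross}), and Lemma~\ref{lem:shift} applied to $tw$, the expected number of crossings is at most
\[
\frac12\,\kappa\|w\|\int_0^1\sum_{N\in\cB}\sum_{i\in N}\int_{F_{N,i}}\rho_B(z-tw)\,d\sigma\,dt
\le\frac12\,\kappa\|w\|\,d\,(1+\beta\kappa d).
\]
The mean of $\|w\|$ is $d$, and the second segment is symmetric to the first. Thus the pivot distance between $B$ and $B'$ is at most
\[
\frac{2\ell}{\beta}+\kappa d^2+\beta\kappa^2d^3 .
\]
For $\beta=\sqrt{2\ell/(\kappa^2d^3)}$ this equals $\kappa d^2(1+\sqrt{8\ell/d})$. With $\kappa=1$ and $\ell=6d$ it is $(1+\sqrt{48})d^2<8d^2$. With $\ell=d\ln(3\kappa d)$ it is at most $4\kappa d^2\sqrt{\ln(3\kappa d)}$.

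Finally, we recall an example for the lower bound. Let $p-1=\lfloor(d-1)/2\rfloor$ and $q-1=\lceil(d-1)/2\rceil$. Consider the totally unimodular system
\[
u_i+v_j\ge ij\qquad(1\le i\le p,\ 1\le j\le q)
\]
with $u_1$ fixed to $0$. It has $d=p+q-1$ variables. If $i<i'$ and $j>j'$, then $(i,j)$ and $(i',j')$ cannot both be tight, since $ij+i'j'<ij'+i'j$. Hence the tight pairs at a vertex form a monotone lattice path from $(1,1)$ to $(p,q)$. Adjacent vertices have paths that differ in one point, so the areas under them differ by one.

The point $u_i=(i-1)q$, $v_j=j$ has slacks $(i-1)(q-j)$. The point $u_i=i-1$, $v_j=p(j-1)+1$ has slacks $(p-i)(j-1)$. These are the vertices given by the two extreme paths, and their distance is at least $(p-1)(q-1)=\lfloor(d-1)^2/4\rfloor$. This completes the proof of Theorem~\ref{thm:diam}.

Note that the second vertex is the only one minimizing $u_p+v_1$. The corresponding objective is a row of the constraint matrix, so its reduced costs lie in $\{-1,0,1\}$ and $\gamma=\delta=1$.

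\section{Proof of Theorem~\ref{thm:mono}}\label{sec:mono}

Construct $\cB$ from the given feasible basis. Since (\ref{P}) has an optimal solution, $c\in C$. If the ray $Y+tc$ leaves $C_N$ through $F_{N,i}$, then $\lambda_{N,i}<0$. The next cone lies on the other side of this facet, so its new generator $a_j$ satisfies $g_{N,i}^\top a_j<0$. Every crossing is therefore a simplex pivot.

For weights $\omega:\cB\to[0,\infty)$, define
\[
R_\omega(t)=\sum_{N\in\cB}\omega(N)\sum_{i\in N:\,\lambda_{N,i}<0}|\lambda_{N,i}|\int_{F_{N,i}}f(z-tc)\,d\sigma .
\]
By (\ref{eq:cross}), $\int_{t_1}^{t_2}R_\omega(t)\,dt$ is the expected total weight of the cones that the ray leaves between $t_1$ and $t_2$. Because Lemma~\ref{lem:facet} holds for each cone separately, this rate can be bounded for arbitrary weights.

\begin{lem}\label{lem:rate}
For $t>0$, we have $R_\omega(t)\le d\;\bbE\bigl[\omega(Y+tc)\,p(\|Y\|)\bigr]$ for each of the functions
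\[
p(r)=\gamma,\qquad p(r)=\frac{\kappa(1+r)}{t},\qquad p(r)=\frac{\kappa^2(2+2r+r^2)}{\delta t^2}.
\]
\end{lem}
\begin{proof}
Let $\lambda_{N,i}<0$ and $z\in F_{N,i}$, and suppose that $y=z-tc\in C$. Since $g_{N,i}^\top z=0$, we have $t|\lambda_{N,i}|=g_{N,i}^\top y\le\kappa\|y\|$. Together with $\delta\le|\lambda_{N,i}|\le\gamma$, this gives
\[
|\lambda_{N,i}|\le\min\Bigl\{\gamma,\ \frac{\kappa\|y\|}{t},\ \frac{\kappa^2\|y\|^2}{\delta t^2}\Bigr\}\le p(\|y\|).
\]
Apply Lemma~\ref{lem:facet} to the function $z\mapsto p(\|z-tc\|)f(z-tc)$, multiply by $\omega(N)$, and sum over $i$ and $N$.
\end{proof}

Let $\psi(N)$ be the least number of simplex pivots within $\cB$ that lead from $N$ to an optimal basis. It is finite because the perturbed problem is non-degenerate. Let $D=\max_N\psi(N)$, and assume $D>0$. We must show that $D\le22\kappa d\ell\,(1+\ln(\gamma/\delta))$. Set
\[
\beta=\frac{4\ell}{D},\qquad \omega=e^{\beta\psi},\qquad G(t)=\bbE\,\omega(Y+tc),\qquad T=\frac{11\kappa\ell}{\delta},
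\]
so that $1\le\omega\le e^{4\ell}$. Lemma~\ref{lem:ends} shows that $G$ falls by an exponential factor on $[0,T]$, and Lemma~\ref{lem:slope} limits how fast it can fall.

\begin{lem}\label{lem:ends}
$G(0)\ge e^{3\ell}$ and $G(T)\le2$.
\end{lem}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:mass} applied to a basis with $\psi(N)=D$. For the second, suppose that $Y+Tc\in C_N$ and that $N$ is not optimal. Then $\lambda_{N,i}\le-\delta$ for some $i$, and
\[
0\le g_{N,i}^\top(Y+Tc)\le\kappa\|Y\|-T\delta .
\]
Thus $\|Y\|\ge11\ell$. By (\ref{eq:moments}) and Markov's inequality, this has probability at most $2^de^{-11\ell/2}\le e^{-4\ell}$. Since $\omega=1$ at optimal bases, $G(T)\le1+e^{4\ell}e^{-4\ell}=2$.
\end{proof}

\begin{lem}\label{lem:slope}
The function $G$ is Lipschitz continuous, and for almost every $t>0$,
\[
-\frac{G'(t)}{G(t)}\le\beta d\,\min\Bigl\{\gamma,\ \frac{11\kappa\ell}{t}\Bigr\}.
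\]
\end{lem}
\begin{proof}
Let $0\le t_1<t_2$. By Lemma~\ref{lem:rate} with unit weights, the ray crosses at most $d\gamma(t_2-t_1)$ facets in expectation between $t_1$ and $t_2$. Since $\omega$ is bounded, $G$ is Lipschitz continuous.

A crossing from $C_N$ to $C_{N'}$ is a simplex pivot, so $\psi(N')\ge\psi(N)-1$. Hence $\omega(N)-\omega(N')\le\beta\omega(N)$. Summing along the ray and taking expectations gives
\[
G(t_1)-G(t_2)\le\beta\int_{t_1}^{t_2}R_\omega(t)\,dt ;
\]
that is, $-G'\le\beta R_\omega$ almost everywhere.

The first function in Lemma~\ref{lem:rate} gives $R_\omega(t)\le d\gamma G(t)$. To use the second, apply Jensen's inequality to the law of $Y$ reweighted by $\omega(Y+tc)/G(t)$:
\[
\frac{\bbE[\omega(Y+tc)\|Y\|]}{G(t)}
\le2\ln\frac{\bbE[\omega(Y+tc)\,e^{\|Y\|/2}]}{G(t)}
\le2\ln(e^{4\ell}2^d)\le10\ell .
\]
Therefore $R_\omega(t)\le d\kappa(1+10\ell)G(t)/t\le11\kappa d\ell\,G(t)/t$.
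\end{proof}

Integrate the inequality of Lemma~\ref{lem:slope} over $[0,T]$, splitting the interval at $11\kappa\ell/\gamma$. With Lemma~\ref{lem:ends} we obtain
\[
2\ell\le3\ell-\ln2\le\ln G(0)-\ln G(T)\le11\beta\kappa d\ell\,\bigl(1+\ln(\gamma/\delta)\bigr).
\]
Since $\beta=4\ell/D$, this gives $D\le22\kappa d\ell\,(1+\ln(\gamma/\delta))$. Substituting the two values of $\ell$ completes the proof of Theorem~\ref{thm:mono}.

\section{Proofs of Theorem~\ref{thm:alg} and Corollary~\ref{cor:std}}\label{sec:rest}

The bases visited in Steps 2 and 3 depend only on the direction of $y$. Since $f$ is a function of the gauge of $K$, this direction has the same law as that of $Y$. So we may analyze the algorithm with $Y$ in place of $y$. For large $t$, the point $Y+tc_0$ lies in the interior of $C_{N_0}$, so Step 2 does start at $N_0$. The last cone met in Step 3 contains a ray of direction $c$. It therefore contains $c$, and its basis is optimal.

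Apply Lemma~\ref{lem:rate} with $\kappa=1$ and unit weights, and use (\ref{eq:moments}). The expected number of pivots in Step 3 is at most
\[
d\int_0^\infty\min\Bigl\{\gamma,\ \frac{d+1}{t},\ \frac{(d+1)(d+2)}{\delta t^2}\Bigr\}\,dt
\le d(d+1)\bigl(3+\ln(\gamma/\delta)\bigr),
\]
as one sees by splitting the integral at $(d+1)/\gamma$ and $(d+2)/\delta$. Step 2 traverses the ray $Y+tc_0$ backwards. The reduced costs of $c_0$ are integers of absolute value at most $d$, so the same estimate gives at most $d(d+1)(3+\ln d)$ pivots in expectation. Adding the two bounds proves Theorem~\ref{thm:alg}.

We turn to Corollary~\ref{cor:std}. Let $L$ and $L'$ be the sets of basic columns of two feasible bases of the standard form problem, and let $J=L'\setminus L$. Both basic solutions lie on the face where the variables outside $L\cup L'$ vanish. In the variables $x_J$, this face is given by
\[
-x_J\le0,\qquad \bar A_L^{-1}\bar A_Jx_J\le\bar A_L^{-1}\bar b .
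\]
Pivoting preserves total unimodularity~\cite{Sc86}, so this is a totally unimodular system in dimension $|J|\le\min\{m,n-m\}$. Theorem~\ref{thm:diam} gives the diameter bound.

For (i), let $L$ be the initial basis, let $L'$ be optimal, and maximize $-\bar c^\top x$ over this face. Its bases are the sets of nonbasic variables within $L\cup L'$, and the numbers $\lambda_{N,i}$ are the usual reduced costs. They are integers of absolute value at most $(m+1)U$, and Theorem~\ref{thm:mono} applies.

For (ii), the dual problem $\max\{\bar b^\top u\,|\,\bar A^\top u\le\bar c\}$ has the form (\ref{P}) with $d=m$. Its reduced costs at a basis $L$ are the entries of $\bar A_L^{-1}\bar b$, which are integers of absolute value at most $mU$. Theorems~\ref{thm:mono} and~\ref{thm:alg} complete the proof.

\end{document}
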